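\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{oracle}{Oracle Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CReg}{\mathrm{CReg}}
\newcommand{\hReg}{\widehat{\mathrm{Reg}}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hf}{\hat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{Costless Model Selection in Contextual Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model selection is called costless when it performs nearly as well as knowing the right model class in advance. \citet{kpa} showed that their contextual bandit algorithm, Mod-IGW, has such a guarantee when class complexities grow gradually and yield diminishing returns. Their proof takes twenty-four lemmas. We prove the same theorem, with the same algorithm and test thresholds, in four lemmas. The first idea is that regret in an epoch is controlled by a window of $O(\log\log T)$ earlier epochs, through a scalar recursion for one comparator policy. The second is that the time to detect misspecification needs to be bounded only at epochs where the exploitation parameter sets a record. The proof also shows that the self-correction step of Mod-IGW can be removed.
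\end{abstract}

\section{INTRODUCTION}

A regression-based contextual bandit algorithm fits a reward model to past data and explores according to how accurate it expects the fit to be. That accuracy depends on the model class. A small class is learned quickly but may be biased, while a large class calls for more exploration. \citet{foster2020open} asked whether a learner given several classes can match the regret attainable with the right one. \citet{marinov} showed that in general it cannot.

\citet{kpa}, henceforth KPA, obtained a positive answer under two structural conditions. Their algorithm, Mod-IGW, explores at the rate suited to the simplest class that has passed a misspecification test so far. Its analysis is difficult because a class that is eventually rejected may have caused too little exploration in the meantime. This degrades later estimates, including those used by later tests. KPA follow the effect from the first epoch onward. They use four inductions comparing true and estimated regret over whole policy classes, and a fifth, over classes, for the detection times.

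In this work, we give a short proof of their main theorem. It rests on two observations.
\begin{enumerate}
\item \textbf{One policy and one short window suffice.} To compete with a class, we follow only the estimated regret of its best policy. After normalization, this number obeys $y_{s+1}\le\sqrt{y_s}$. We can therefore start from the trivial bound $O(\log\log T)$ epochs ago and ignore everything earlier. Epoch lengths change by only a polylogarithmic factor across such a window.
\item \textbf{Only record epochs matter for detection.} If the exploitation parameter is at its highest value so far, then no earlier epoch used a lower exploration rate. At such an epoch, the window bound shows directly that the bias of the current class is small. Bias never increases along the run, so the conclusion extends to all epochs.
\end{enumerate}
These two steps give the regret bound. One further induction, of a standard kind, shows that no class is rejected too early.

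\subsection{Related work}

The algorithm, the tests and the theorem are due to KPA, and theirs is the only earlier proof that we know of. We keep several of its ideas: the use of the agreement tests to show that new policies were well explored, the contraction of errors by repeated square roots, and the telescoping bound on policy class bias. What is new is the reduction of their analysis to the two observations above.

Inverse gap weighting (IGW) originates with \citet{abe} and was developed by \citet{fr} and \citet{sx}. Our proof that the tests do not fail early is a compressed form of the inductive regret comparison of \citet{monster} and \citet{sx}. Applying that comparison for as long as variance dominates bias is due to \citet{kha}.

Other approaches to model selection use master algorithms \citep{corral}, feature diversity \citep{foster2019}, or separation between classes \citep{ghosh}. Among later works, \citet{rapr} adapt the KPA test to simple regret, and \citet{qz} generalize the analysis of \citet{sx} and carry it out context by context. These two papers study other algorithms with a single model class.

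\subsection{Preliminaries}

In each round $t\in[T]$, a context $x_t$ and a reward vector $r_t\in[0,1]^K$ are drawn from an unknown distribution $D$, independently of the past. The learner sees $x_t$, picks an arm $a_t\in[K]$, and observes $r_t(a_t)$. A model maps context--arm pairs to $[0,1]$, and the true model is $f^*(x,a):=\E[r_t(a)\mid x_t=x]$. A policy maps contexts to distributions over arms. We write $D(p)$ for the law of one observation collected with policy $p$.

For a model $f$, let $\pi_f$ be its greedy policy under a fixed tie-breaking rule, and set
\[
R_f(\pi):=\E_x\E_{a\sim\pi(\cdot|x)}[f(x,a)],\qquad \Reg_f(\pi):=R_f(\pi_f)-R_f(\pi).
\]
We omit the subscript when $f=f^*$, and put $\pi^*:=\pi_{f^*}$. The cumulative regret $\CReg_T$ is the sum of $\Reg(\cdot)$ over the policies played in rounds $1,\dots,T$.

The learner has $M$ model classes whose complexity parameters are powers of two. Let $1\le d_1<\dots<d_{M'}$ be the distinct parameters, so that $i\le 1+\log_2 d_i$. Let $\F_i$ be the union of the classes with parameter at most $d_i$, and let $\Pi_i:=\{\pi_f:f\in\F_i\}$. (KPA write these three objects with tildes.) Let $\pi_i^*$ maximize $R$ over $\Pi_i$. The two measures of bias are
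\[
\beta_i:=\Reg(\pi_i^*),\qquad
B_i:=\max_p\min_{f\in\F_i}\E_x\E_{a\sim p(\cdot|x)}\big[(f(x,a)-f^*(x,a))^2\big].
\]
Both are non-increasing in $i$. By convention, $d_0=0$ and $\beta_0=1$.

\begin{assumption}[Realizability]\label{ass:real}
Some $B_i$ is zero. The least such index is denoted $i^*$.
\end{assumption}

For an unknown $\omega>1$, let $i^+$ be the largest index with $d_{i^+}\le\omega d_i$.

\begin{assumption}[Gradual Growth]\label{ass:grad}
We have $i^+>i$ for every $i<i^*$.
\end{assumption}

\begin{assumption}[Diminishing Returns]\label{ass:dim}
The gain $\Delta_i:=\beta_i-\beta_{i^+}$ is non-increasing over $i<i^*$.
\end{assumption}

\section{ORACLES}

We use the three statistical oracles of KPA. They involve constants $C_0\ge1$, $C_1>0$ and $\rho\in(0,1]$, and the known rates
\[
\xi_i(n,\zeta):=C_1\Big(\frac{d_i\ln(nM/\zeta)}{n}\Big)^{\rho}.
\]
Each guarantee below holds with probability at least $1-\zeta$ over $n$ independent samples from $D(p)$. Here $n$, $\zeta\in(0,1)$, the policy $p$, the index $j$, the model $f$, and a set $\Pol$ of at most $M'+1$ policies are arbitrary but fixed in advance.

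\begin{oracle}[Estimation]\label{or:est}
$\mathrm{EstOracle}_j$ returns $\hf\in\F_j$ with
\[
\E_x\E_{a\sim p(\cdot|x)}\big[(\hf(x,a)-f^*(x,a))^2\big]\le\min_{i\le j}\big(C_0B_i+\xi_i(n,\zeta)\big).
\]
\end{oracle}

\begin{oracle}[Direct Method]\label{or:dm}
For all $\pi\in\Pi_j\cup\Pol$, the average of $\E_{a\sim\pi(\cdot|x)}[f(x,a)]$ over the sampled contexts is within $\sqrt{\xi_j(n,\zeta)}$ of $R_f(\pi)$.
\end{oracle}

\begin{oracle}[Policy Evaluation]\label{or:eval}
If $p(a|x)\ge\eta$ everywhere, then the estimator $\hR$ returned by $\mathrm{EvalOracle}$ satisfies, for all $\pi\in\Pi_j\cup\Pol$,
\[
|\hR(\pi)-R(\pi)|\le\frac{\xi_j(n,\zeta)}{\eta}+\sqrt{\E_x\E_{a\sim\pi(\cdot|x)}\Big[\frac1{p(a|x)}\Big]\,\xi_j(n,\zeta)}.
\]
\end{oracle}

We take $\hR$ to have values in $[0,1]$, since truncation can only reduce its error. Our proof of the regret bound does not use this convention. The claim that no class is rejected early does use it. KPA leave the range of $\hR$ unspecified, but that claim needs some convention of this kind.\footnote{Let $K=4$ and $\tau_1=2$, let all rewards equal $1$, and let every class be $\{f^*\}$. In the first epoch, the untruncated inverse propensity estimate of $R(\pi^*)$ equals $4$ with probability $1/4$. The left side of \eqref{T1} below is then $3$, and for $i=j$ the right side is less than $3$. So a realizable class is rejected with probability at least $1/4$, however small $\delta$ is.}

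\section{ALGORITHM}

Algorithm~\ref{alg} restates Mod-IGW. Epoch $m$ has $n_m$ rounds and uses a model $\hf_m$, a class index $i_m$, and an exploitation parameter $\gamma_m$. Its policy is
\begin{equation}\label{eq:igw}
p_m(a|x):=\frac{1}{K+\gamma_m\big(\hf_m(x,\pi_{\hf_m}(x))-\hf_m(x,a)\big)}\qquad\text{for }a\ne\pi_{\hf_m}(x),
\end{equation}
with the remaining probability on the greedy arm. From now on, fix $\zeta:=\delta/(6TM'^2)$ and write $\xi_{m,i}:=\xi_i(n_m/2,\zeta)$. The candidate exploitation parameters are
\[
\gamma_{m+1,i}:=K/\eps_{m+1,i},\qquad\text{where}\qquad \eps_{m+1,i}:=\min\big(1,\sqrt{8K\xi_{m,i}}\big).
\]
We call $\eps_{m+1,i}$ the exploration rate of class $i$. For $m\le1$, when there is no data, we set $\eps_{m,i}:=1$ and $\gamma_{m,i}:=K$. Let $p_{m+1,i}$ be the IGW policy built from $\hf_{m+1}$ and $\gamma_{m+1,i}$.

\begin{algorithm}[ht]
\caption{Mod-IGW \citep{kpa}}\label{alg}
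\textbf{input:} first epoch length $\tau_1\ge2$, horizon $T$, confidence level $\delta\in(0,1)$.
\begin{algorithmic}[1]
\State Set $\hf_1\equiv0$, $i_1=1$, $\gamma_1=1$, $n_1=\tau_1$, and $\hat m=0$.
\For{$m=1,2,\dots$}
\State Play $p_m$ for $n_m$ rounds. Hold out $\lceil n_m/2\rceil$ of the samples.
\State On the others, fit $\hf_{m+1}$ by $\mathrm{EstOracle}_{M'}$, and $\hf_{m+1,i}$ by $\mathrm{EstOracle}_i$ for each $i\ge i_m$.
\State On the holdout set, obtain $\hR_{m+1}$ from $\mathrm{EvalOracle}$ and $i_{m+1}$ from the test below.
\State If $i_{m+1}\ne i_m$, set $\hat m\gets m+\lceil\log_2\log_2(\gamma_{m,1}/\gamma_{m,i_{m+1}})\rceil$.
\State Set $n_{m+1}\gets2n_m$ if $m\ge\hat m$, and $n_{m+1}\gets n_m$ otherwise. Set $\gamma_{m+1}\gets\gamma_{m+1,i_{m+1}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Misspecification Test}

Let $\hR_{m+1,f}$ and $\hReg_{m+1,f}$ be the versions of $R_f$ and $\Reg_f$ that average over the holdout contexts of epoch $m$. Both take values in $[0,1]$. Define
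\[
\theta_{i,j}:=(d_j/d_i)^{\rho/2},\qquad \lambda_m:=\gamma_m/K,\qquad
\Pol_m:=\{\pi_{\hf_{m+1}},p_{m+1,1},\dots,p_{m+1,M'}\}.
\]

\begin{oracle}[Misspecification Test]\label{or:test}
The index $i_{m+1}$ is the least $k\in[i_m,M']$ for which the following hold for all $j\ge i\ge k$, $h\le i_m$, and $f\in\{\hf_{m+1},\hf_{m+1,i}\}$.

\emph{Policy-based test.} Write $e=\eps_{m+1,i}$ and $\theta=\theta_{i,j}$. For all $\pi\in\Pi_j\cup\Pol_m$,
\begin{equation}\label{T1}\tag{T1}
|\hR_{m+1}(\pi)-\hR_{m+1,f}(\pi)|\le\frac{(1+\theta)e}{2}\sqrt{1+\lambda_m\big((1+\theta)e+\hReg_{m+1,\hf_m}(\pi)\big)}+2\lambda_m\theta^2e^2+\theta e.
\end{equation}

\emph{Agreement tests.} Let $\mu<m$ be the last epoch with $i_\mu<h$, or $\mu=0$ if $h=1$. Write $H=\eps_{m,i}/\eps_{m,h}$ and $Q=\eps_{\mu,i}/\eps_{\mu,1}$. For all $\pi\in\Pol_m\cup\{\pi_{\hf_{m+1,i}}\}$,
\begin{align}
\hReg_{m+1,\hf_{m+1}}(\pi_{\hf_{m+1,i}})&\le26\,H\,Q^{2^{-(m-\mu)}}\eps_{m+1,i},\label{T2}\tag{T2}\\
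\hReg_{m+1,\hf_m}(\pi)&\le4\,\hReg_{m+1,f}(\pi)+34\,H\,Q^{2^{-(m-\mu-1)}}\eps_{m,i}.\label{T3}\tag{T3}
\end{align}
\end{oracle}

This is the KPA test in different notation. They impose the policy-based test for every $\alpha>0$, with $(1+\theta)e(\alpha/16+Z/\alpha)$ as the first term, where $Z$ is the expression under our square root. Minimizing over $\alpha$ gives \eqref{T1}.

The classes below $i_{m+1}$ are \emph{labelled misspecified}. If no index qualifies, then every class is so labelled, and the theorem makes no claim about later rounds.

\subsection{Self-correction}

After a change of index, the variable $\hat m$ suspends the doubling of epoch lengths. KPA call this self-correction, and their detection bound uses the pause to let the effects of earlier under-exploration decay. Our proof needs only three properties of the schedule: each length is fixed before its epoch starts, $n_m\le n_{m+1}\le2n_m$, and the number of epochs is polylogarithmic. Hence the theorem below also holds if the length doubles in every epoch.

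\section{MAIN RESULT}

The following is Theorem 1 of KPA. As in their statement, $\Ot$ suppresses factors polylogarithmic in $T$, $M$, $1/\delta$ and $d_{i^*}$, and the quantities $C_0,C_1,\rho,\tau_1$ count as constants.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:real}--\ref{ass:dim} and Oracle Assumptions~\ref{or:est}--\ref{or:test}, Mod-IGW has both of the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Simultaneously for all $1\le i\le j\le M'$ such that $\F_j$ is not labelled misspecified by round $T$,
\begin{equation}\label{eq:main}
\CReg_T\le\Ot\bigg(\omega^2K^{1/\rho}\frac{d_{i-1}}{\beta_{i-1}^{2/\rho}}+\beta_jT+\Big(\frac{d_j}{d_i}\Big)^{\rho/2}\sqrt{Kd_j^{\rho}T^{2-\rho}}\bigg).
\end{equation}
\item[(b)] No class $\F_j$ is labelled misspecified before $\Omega(d_j/B_j^{1/\rho})$ rounds have passed.
\end{enumerate}
\end{thm}

The first term of \eqref{eq:main} is read as $+\infty$ if $\beta_{i-1}=0$. By (b), the class $\F_{i^*}$ is never rejected. Taking $\rho=1$ and $i=j=i^*$ therefore gives the costless rate $\Ot(\sqrt{Kd_{i^*}T})$, plus a term that depends on $T$ only through logarithms.

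To see where the bound comes from, let $\eps_m:=\eps_{m,i_m}$ be the exploration rate in use. Let $\ell$ be an epoch $O(\log\log T)$ steps before $m$. The window argument (Lemma~\ref{lem:window}) gives
\[
\max\{\Reg(p_m),\,\beta_{i_m}\}\le\beta_j+65\,\theta_{i_\ell,j}^2\,\eps_\ell\qquad\text{for all }j\ge i_m.
\]
We use this inequality twice. Summed over the epochs with $i_\ell\ge i$, it gives the last two terms of \eqref{eq:main}. Applied at a record epoch with $j=i_m^+$, it gives $\beta_{i_m}\le\Ot(\omega^\rho\eps_m)$. That limits the length of every epoch with $i_\ell<i$, and so gives the first term. The appendix contains the complete proof, which invokes no result beyond the stated assumptions.

\section{CONCLUSION}

The regret guarantee of Mod-IGW follows from one local inequality, and that inequality comes from following a single policy for $O(\log\log T)$ epochs. No induction over classes is needed, and neither is the self-correction pause. We have not optimized the logarithmic factors hidden in \eqref{eq:main}, and the window costs some powers of $\log T$ that the original calculation avoids.

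\appendix

\section{ADDITIONAL PRELIMINARIES}

\textbf{Proof outline:} Lemma~\ref{lem:event} collects the oracle guarantees into one event, after which the argument is deterministic. Lemma~\ref{lem:safe} gives part (b) of the theorem. Lemmas~\ref{lem:window} and~\ref{lem:record}, which do not depend on Lemma~\ref{lem:safe}, give part (a).

\subsection{Exploration Rates}

We consider only epochs whose predecessors end by round $T$. For $m\le0$, set $i_m:=1$ and $n_m:=\tau_1$. Recall that $\eps_m=\eps_{m,i_m}$. Then $\lambda_m\le1/\eps_m$ for $m\ge1$, with equality for $m\ge2$.

For $n\ge1$ we have $\ln(nM/\zeta)>1$. Hence $\xi_i(n,\zeta)$ decreases in $n$, and it loses at most a factor of two when $n$ doubles. In particular, $\eps_{m,i}$ is non-increasing in $m$. The definition also gives
\begin{equation}\label{eq:ratio}
\eps_{m,j}=\min(1,\theta_{i,j}\eps_{m,i})\qquad\text{for }i\le j.
\end{equation}
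So the ratio $\eps_{m,j}/\eps_{m,i}=\min(1/\eps_{m,i},\theta_{i,j})$ is at least one and is non-decreasing in $m$.

Let $\Lambda:=4+T/C_1$. We have
\begin{equation}\label{eq:size}
1/\Lambda\le\eps_{m,i}\le\Ot\Big(\sqrt{K(d_i/n_m)^\rho}\Big).
\end{equation}
For $m\ge2$, this follows from $\xi_{m-1,i}\ge C_1/T$ and $n_m/2\le n_{m-1}\le T$. For $m\le1$, it holds because $\tau_1$ is a constant.

Finally, define
\[
L:=\lceil\log_2\log_2\Lambda\rceil,\qquad w:=2L+1,\qquad A:=2^{w/2}/\eps_{2,1}.
\]
The number $w$ is our window length. Note that $\Lambda^{2^{-L}}\le2$. Also $2^w$ and $A$ are $\Ot(1)$, because $2^L\le2\log_2\Lambda$ and $\eps_{2,1}\ge\min(1,\sqrt{C_1/\tau_1})$. From one epoch to the next, $\eps_{m,i}$ falls by a factor of at most $\sqrt2$, except from epoch $1$ to epoch $2$, where the factor is at most $1/\eps_{2,1}$. Therefore
\begin{equation}\label{eq:slow}
\eps_{m-w,i}\le A\,\eps_{m,i}\qquad\text{and}\qquad n_m\le2^wn_{m-w}.
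\end{equation}

\subsection{Properties of Inverse Gap Weighting}

Write $G_m:=\Reg_{\hf_m}$ for the estimated regret in epoch $m$. In \eqref{eq:igw}, each arm contributes at most $1/\gamma_m$ to $G_m(p_m)$, and the greedy arm has probability at least $1/K$. This gives the standard bounds, valid for every policy $\pi$:
\begin{equation}\label{eq:igwprops}
G_m(p_m)\le\frac1{\lambda_m},\qquad \frac1{p_m(a|x)}\le K(1+\lambda_m),\qquad
\E_x\E_{a\sim\pi(\cdot|x)}\Big[\frac1{p_m(a|x)}\Big]\le K\big(1+\lambda_mG_m(\pi)\big).
\end{equation}

\subsection{The High Probability Event}

Call epoch $m$ \emph{safe} for class $i$ if $2C_0B_i\le\xi_{m,i}$. In that case, every epoch up to $m$ is safe for every class from $i$ upward.

\begin{lem}\label{lem:event}
There is an event $\W$ of probability at least $1-\delta$ on which the following holds. Consider any completed epoch $m$ and any $j\ge i\ge i_m$ with $\eps:=\eps_{m+1,j}<1$. For all $\pi\in\Pi_j\cup\Pol_m$ and $f\in\{\hf_m,\hf_{m+1},\hf_{m+1,i}\}$,
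\begin{gather}
|\hR_{m+1}(\pi)-R(\pi)|\le\tfrac12\eps\sqrt{1+\lambda_mG_m(\pi)}+\tfrac18\lambda_m\eps^2,\label{W1}\tag{W1}\\
|\hR_{m+1,f}(\pi)-R_f(\pi)|\le\tfrac12\eps,\qquad|\hReg_{m+1,f}(\pi)-\Reg_f(\pi)|\le\eps.\label{W2}\tag{W2}
\end{gather}
If epoch $m$ is also safe for class $i$, then for every policy $\pi$ and $f\in\{\hf_{m+1},\hf_{m+1,i}\}$,
\begin{equation}\label{W3}\tag{W3}
|R_f(\pi)-R(\pi)|\le\tfrac12\eps_{m+1,i}\sqrt{1+\lambda_mG_m(\pi)}.
\end{equation}
\end{lem}

\begin{proof}
Given the past, the samples of epoch $m$ are independent draws from $D(p_m)$. Apply Oracle Assumption~\ref{or:est} to each of the at most $M'+1$ new fits. Next condition on the training samples as well, which fixes those fits and $\Pol_m$. On the holdout set, apply Oracle Assumption~\ref{or:eval} to each $\Pi_j\cup\Pol_m$. Apply Oracle Assumption~\ref{or:dm} to each $\Pi_j\cup\Pol_m$ with $\hf_m$ and with each new fit, and once more to $\pi_{\hf_m}$ with $\hf_m$. This makes at most $M'^2+4M'+2\le7M'^2$ applications in each of at most $T/2$ epochs. Let $\W$ be the event that all of them succeed. It fails with probability at most $7M'^2T\zeta/2\le\delta$.

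Since $\eps<1$, we have $K\xi_{m,j}=\eps^2/8$. By \eqref{eq:igwprops}, the evaluation error is at most
\[
(1+\lambda_m)\eps^2/8+\eps\sqrt{(1+\lambda_mG_m(\pi))/8}.
\]
This gives \eqref{W1}, because $\eps^2\le\eps$ and $1/8+1/\sqrt8<1/2$. The first bound in \eqref{W2} follows from $\sqrt{\xi_{m,j}}\le\eps/2$. Using it at both $\pi$ and $\pi_f$ gives the second.

For \eqref{W3}, the training set has $\lfloor n_m/2\rfloor\ge n_m/3$ samples. So the mean squared error of $f$ under $p_m$ is at most $C_0B_i+\frac32\xi_{m,i}\le2\xi_{m,i}=\eps_{m+1,i}^2/(4K)$. By Cauchy--Schwarz,
\[
|R_f(\pi)-R(\pi)|^2\le\E_x\Big[\sum_a\frac{\pi(a|x)^2}{p_m(a|x)}\Big]\cdot\frac{\eps_{m+1,i}^2}{4K}.
\]
Now use $\pi(a|x)^2\le\pi(a|x)$ and \eqref{eq:igwprops}.
\end{proof}

\section{PASSING THE TESTS IN SAFE EPOCHS}

A single induction verifies both agreement tests, with their own thresholds serving as the inductive bound.

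\begin{lem}\label{lem:safe}
Suppose $\W$ holds. If a completed epoch $m$ is safe for class $k$, then $i_{m+1}$ exists and $i_{m+1}\le k$.
\end{lem}

\begin{proof}
Earlier epochs are also safe for $k$, so by considering the first counterexample we may assume $i_m\le k$. Fix $j\ge i\ge k$ and $h\le i_m$, and take $e,\theta,\mu,H,Q$ as in Oracle Assumption~\ref{or:test}. We must check \eqref{T1}--\eqref{T3}.

\textbf{Part 1 (policy-based test).} If $\theta e\ge1$, then \eqref{T1} holds because its left side is at most one. Otherwise $\eps_{m+1,j}=\theta e<1$. Adding \eqref{W1}, \eqref{W2} and \eqref{W3} bounds the left side by
\[
\tfrac12(1+\theta)e\sqrt{1+\lambda_mG_m(\pi)}+\tfrac18\lambda_m\theta^2e^2+\tfrac12\theta e.
\]
Since $G_m(\pi)\le\hReg_{m+1,\hf_m}(\pi)+\theta e$ by \eqref{W2}, the test passes.

\textbf{Part 2 (agreement tests).} Note that $H,Q\ge1$. Both tests are trivial if $e=1$, so assume $e<1$. For $1\le s\le m+1$, put
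\[
\kappa_s:=H\,Q^{2^{-\max(0,\,s-\mu-1)}},\qquad b_s:=\kappa_s\,\eps_{s,i}.
\]
Then $b_s\ge\eps_{s,i}$ and $b_s$ is non-increasing. The additive thresholds in \eqref{T2} and \eqref{T3} are $26b_{m+1}$ and $34b_m$.

If $s\le\mu$, then $\lambda_s\eps_{s,i}\le\eps_{s,i}/\eps_{s,1}\le Q$ and $\kappa_s=\kappa_{s+1}=HQ$. If $\mu<s\le m$, then $i_s\ge h$, so $\lambda_s\eps_{s,i}\le\eps_{s,i}/\eps_{s,h}\le H$, while $\kappa_{s+1}^2=H\kappa_s$. In both cases $\lambda_sb_s\le\kappa_{s+1}^2$. Thus
\begin{equation}\label{eq:budget}
\lambda_s\eps_{s+1,i}^2\,b_s\le b_{s+1}^2,\qquad\text{and hence also}\qquad\lambda_s\eps_{s+1,i}^2\le b_{s+1}.
\end{equation}

Set $\hf_{1,i}:=\hf_1$. We claim that for $1\le s\le m+1$, all $f\in\{\hf_s,\hf_{s,i}\}$, and all policies $\pi$,
\begin{equation}\label{eq:inv}
|R_f(\pi)-R(\pi)|\le\tfrac12\Reg(\pi)+b_s.
\end{equation}
Applied at $\pi^*$ and $\pi_f$, this bound gives $R(\pi^*)-b_s\le R_f(\pi^*)\le R_f(\pi_f)\le R(\pi^*)+b_s$. So \eqref{eq:inv} implies
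\begin{equation}\label{eq:comp}
|\Reg_f(\pi)-\Reg(\pi)|\le\tfrac12\Reg(\pi)+2b_s.
\end{equation}
The claim is trivial whenever $\eps_{s,i}=1$, and in particular for $s=1$. Suppose it holds at $s\le m$, and that $\eps_{s+1,i}<1$. For $f\in\{\hf_{s+1},\hf_{s+1,i}\}$,
\begin{align*}
|R_f(\pi)-R(\pi)|^2&\stackrel{(i)}{\le}\tfrac14\eps_{s+1,i}^2\Big(1+\lambda_s\big(\tfrac32\Reg(\pi)+2b_s\big)\Big)\\
&\stackrel{(ii)}{\le}\tfrac34b_{s+1}^2+\tfrac38b_{s+1}\Reg(\pi)\le\big(\tfrac12\Reg(\pi)+b_{s+1}\big)^2,
\end{align*}
where (i) uses \eqref{W3} and \eqref{eq:comp}, and (ii) uses \eqref{eq:budget}. This proves the claim.

Now let $s\in\{m,m+1\}$ and $f\in\{\hf_{m+1},\hf_{m+1,i}\}$. Two uses of \eqref{eq:comp} give
\[
G_s(\pi)\le\tfrac32\big(2\Reg_f(\pi)+4b_{m+1}\big)+2b_s\le3\Reg_f(\pi)+8b_s.
\]
By \eqref{W2} with $j=i$, and since $e\le b_s$, it follows that
\[
\hReg_{m+1,\hf_s}(\pi)\le3\,\hReg_{m+1,f}(\pi)+12b_s\qquad\text{for all }\pi\in\Pi_i\cup\Pol_m.
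\]
Taking $s=m$ gives \eqref{T3}. Taking $s=m+1$, $f=\hf_{m+1,i}$ and $\pi=\pi_f$ gives \eqref{T2}.
\end{proof}

\section{TESTED GUARANTEES OVER A SHORT WINDOW}

The next lemma is the core of the proof. It does not assume that any epoch is safe, and it uses no bound on the quality of the models at the start of the window.

\begin{lem}\label{lem:window}
Suppose $\W$ holds. Consider any epoch $m\ge1$ and any $j\ge i_m$. Let $\ell:=m-w$ and $u:=\theta_{i_\ell,j}^2\,\eps_\ell$. Then
\[
\Reg(p_m)\le\beta_j+65u\qquad\text{and}\qquad\beta_{i_m}\le\beta_j+65u.
\]
\end{lem}

\begin{proof}
We may assume $u<1$, which forces $\ell\ge2$. Put $h:=i_\ell$ and $i:=i_m$, and let $s$ be any epoch with $\ell+L\le s\le m-1$. Since $h\le i_s\le i_{s+1}\le i\le j$, the tests with indices $(h,i,j)$ passed at the end of epoch $s$.

By \eqref{eq:ratio}, we have $\eps_{s,j}^2/\eps_{s,h}\le\theta_{h,j}^2\eps_{s,h}\le u$. Also $\lambda_s\le1/\eps_{s,h}$. Writing $\eps:=\eps_{s+1,j}$, monotonicity of the rates gives
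\begin{equation}\label{eq:u}
\eps\le u<1,\qquad\lambda_s\eps^2\le u,\qquad\eps_{s,i}^2/\eps_{s,h}\le u.
\end{equation}
In particular, \eqref{W1} and \eqref{W2} apply to epoch $s$.

\textbf{Part 1 (what the tests certify).} Let $f\in\{\hf_{s+1},\hf_{s+1,i}\}$ and $\pi\in\Pi_j\cup\Pol_s$. In \eqref{T1} we have $e\le\theta e=\eps$, and $\hReg_{s+1,\hf_s}(\pi)\le G_s(\pi)+\eps$ by \eqref{W2}. By \eqref{eq:u}, the right side of \eqref{T1} is then at most $\sqrt{4u^2+uG_s(\pi)}+3u$. The errors in \eqref{W1} and \eqref{W2} add at most $\frac12\sqrt{u^2+uG_s(\pi)}+u/8+u/2$. Hence
\begin{equation}\label{eq:err}
|R_f(\pi)-R(\pi)|\le7u+2\sqrt{uG_s(\pi)}.
\end{equation}

In the agreement tests we have $\mu<\ell$, so $s-\mu-1\ge L$. Since $1\le Q\le\Lambda$ by \eqref{eq:size}, both powers of $Q$ are at most $2$. By \eqref{eq:u}, the additive thresholds in \eqref{T2} and \eqref{T3} are thus at most $52u$ and $68u$. Write $q_{s+1}:=\pi_{\hf_{s+1,i}}\in\Pi_i$. Passing to population values with \eqref{W2}, we get
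\begin{equation}\label{eq:agree}
G_{s+1}(q_{s+1})\le53u,\qquad G_s(\pi)\le4\Reg_f(\pi)+73u\quad\text{for }\pi\in\{q_{s+1},p_{s+1}\}.
\end{equation}
Now $q_{s+1}$ has zero regret under $\hf_{s+1,i}$. By \eqref{eq:igwprops}, $p_{s+1}$ has regret at most $\eps_{s+1}\le u$ under $\hf_{s+1}$. So $G_s\le77u$ at both policies, and \eqref{eq:err} gives, for either choice of $f$,
\begin{equation}\label{eq:new}
|R_f(\pi)-R(\pi)|\le25u\qquad\text{for }\pi\in\{q_{s+1},p_{s+1}\}.
\end{equation}

\textbf{Part 2 (the comparator).} We have
\[
G_{s+1}(\pi_j^*)=G_{s+1}(q_{s+1})+R_{\hf_{s+1}}(q_{s+1})-R_{\hf_{s+1}}(\pi_j^*)\le85u+2\sqrt{uG_s(\pi_j^*)},
\]
by \eqref{eq:agree}, \eqref{eq:new}, \eqref{eq:err}, and $R(q_{s+1})\le R(\pi_j^*)$. Therefore $y_s:=\max\{1,G_s(\pi_j^*)/(121u)\}$ satisfies
\[
y_{s+1}\le\sqrt{y_s}.
\]
Trivially $y_{\ell+L}\le\Lambda$, because estimated regret is at most one and $u\ge1/\Lambda$. As $m-1=\ell+2L$, we obtain $y_{m-1}\le\Lambda^{2^{-L}}\le2$. So $G_{m-1}(\pi_j^*)\le242u$, and \eqref{eq:err} gives $|R_f(\pi_j^*)-R(\pi_j^*)|\le39u$ for $f\in\{\hf_m,\hf_{m,i}\}$.

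To finish, let $(f,\pi)$ be either $(\hf_m,p_m)$ or $(\hf_{m,i},q_m)$. Using \eqref{eq:new} with $s=m-1$,
\[
\Reg(\pi)-\beta_j=R(\pi_j^*)-R(\pi)\le\Reg_f(\pi)+39u+25u\le65u.
\]
This proves both claims, since $\beta_i\le\Reg(q_m)$.
\end{proof}

\section{BOUNDING DETECTION TIME THROUGH RECORD EPOCHS}

This is the only place where the structural assumptions enter.

\begin{lem}\label{lem:record}
Suppose $\W$ and Assumptions~\ref{ass:real}--\ref{ass:dim} hold. Then every epoch $m$ satisfies
\begin{equation}\label{eq:record}
\beta_{i_m}\le65\,i^*A^2\omega^\rho\,\eps_m.
\end{equation}
Consequently, if $i_m\le k$ and $\beta_k>0$, then $n_m\le\Ot\big(\omega^2K^{1/\rho}d_k/\beta_k^{2/\rho}\big)$.
\end{lem}

\begin{proof}
The left side of \eqref{eq:record} is non-increasing in $m$. So it is enough to treat \emph{record} epochs, those with $\eps_m=\min_{s\le m}\eps_s$. Taking $p$ uniform in the definition of $B_{i^*}$ shows that $\beta_{i^*}=0$. We may therefore assume that $i:=i_m<i^*$, and also that $\eps_m<1$.

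Let $\ell:=m-w$ and $h:=i_\ell$. By \eqref{eq:slow} and \eqref{eq:ratio}, we have $\theta_{h,i}\eps_\ell\le A\theta_{h,i}\eps_{m,h}=A\eps_m$. Hence
\[
\Delta_i\stackrel{(i)}{\le}65\,\omega^\rho\,\theta_{h,i}^2\,\eps_\ell\le65\,\omega^\rho\,\frac{A^2\eps_m^2}{\eps_\ell}\stackrel{(ii)}{\le}65A^2\omega^\rho\eps_m,
\]
where (i) is Lemma~\ref{lem:window} with $j=i^+$, together with $\theta_{i,i^+}^2\le\omega^\rho$, and (ii) holds because $m$ is a record. Assumptions~\ref{ass:grad} and~\ref{ass:dim} give
\[
\beta_i=\sum_{k=i}^{i^*-1}(\beta_k-\beta_{k+1})\le\sum_{k=i}^{i^*-1}\Delta_k\le i^*\Delta_i,
\]
and \eqref{eq:record} follows.

For the consequence, recall that $i^*\le1+\log_2d_{i^*}$. If $i_m\le k$, then \eqref{eq:record} and \eqref{eq:size} give $\beta_k\le\Ot\big(\omega^\rho\sqrt{K(d_k/n_m)^\rho}\big)$. Solving for $n_m$ gives the stated bound. It also covers $m\le0$, where $(i_m,n_m)=(i_1,n_1)$.
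\end{proof}

\section{FINAL REGRET GUARANTEES}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event $\W$.

\textbf{Part (a).} Fix $i\le j$ as in the statement, so that $i_m\le j$ in every epoch up to round $T$. We may assume $\beta_{i-1}>0$. We may also assume $d_j\le T$, since otherwise the last term of \eqref{eq:main} exceeds $T$.

We first count epochs. The index changes at most $j-1\le\log_2T$ times. Each change suspends at most $L$ doublings, because $\gamma_{m,1}/\gamma_{m,i_{m+1}}\le\Lambda$. There are at most $\log_2T$ doublings. So there are at most $1+(L+1)\log_2T=\Ot(1)$ epochs.

Let $t_m\le\min(n_m,T)$ be the number of rounds played in epoch $m$. Then
\[
\CReg_T=\beta_jT+\sum_mt_m\big(\Reg(p_m)-\beta_j\big),
\]
and it suffices to bound each summand. Put $\ell:=m-w$ and $h:=i_\ell$.

If $h<i$, then by \eqref{eq:slow} and Lemma~\ref{lem:record} with $k=i-1$, the summand is at most
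\[
n_m\le2^wn_\ell\le\Ot\big(\omega^2K^{1/\rho}d_{i-1}/\beta_{i-1}^{2/\rho}\big).
\]
If $h\ge i$, then by Lemma~\ref{lem:window} the summand is at most
\[
65\,t_m\theta_{h,j}^2\,\eps_{\ell}\stackrel{(i)}{\le}\Ot\Big(t_m\theta_{h,j}^2\sqrt{K(d_h/n_m)^\rho}\Big)\stackrel{(ii)}{\le}\Ot\Big(\theta_{i,j}\sqrt{Kd_j^\rho T^{2-\rho}}\Big),
\]
where (i) uses \eqref{eq:slow} and \eqref{eq:size}, and (ii) uses $\theta_{h,j}d_h^{\rho/2}=d_j^{\rho/2}$, $\theta_{h,j}\le\theta_{i,j}$, and $t_mn_m^{-\rho/2}\le T^{1-\rho/2}$. This proves \eqref{eq:main}.

\textbf{Part (b).} Suppose $\F_j$ is labelled misspecified at the end of epoch $m$. By Lemma~\ref{lem:safe}, that epoch is not safe for $j$. Thus $2C_0B_j>\xi_{m,j}\ge C_1(d_j/n_m)^\rho$. It follows that $B_j>0$, and that the number of rounds played is at least
\[
n_m>\Big(\frac{C_1}{2C_0}\Big)^{1/\rho}\frac{d_j}{B_j^{1/\rho}}.\qedhere
\]
\end{proof}

\end{document}
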